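# On the Exact Complexity of Geometry-Correcting Derivative-Free Methods.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based trust-region methods for derivative-free optimization recycle their trial points as interpolation points, and use Lagrange polynomials to keep these points $\Lambda$-poised. Chaudhry and Scheinberg bounded the number of function evaluations of such a method by $O(n^3\epsilon^{-2})$ for fixed $\Lambda$, and by $O(n^2\epsilon^{-2})$ for $\Lambda=1+O(1/n)$. The larger bound is caused by rather special $\Lambda$-poised sets. However, the method chooses its own points, and each Lagrange step makes them more orthogonal. We ask whether it can really keep producing such sets, and show that it can. For every fixed $\Lambda>1$ it may need $\Omega(n^3\epsilon^{-2})$ evaluations, even with a constant positive semidefinite model Hessian and exact subproblem solutions. Recycling points can thus cost a factor $n$ over discarding them. We also show that the bound $n^2\epsilon^{-2}$ is attained, and that no tuning of $\Lambda$ and of the acceptance test gives less than $n^{3/2}\epsilon^{-2}$.

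## 1 Introduction.

Derivative-free optimization (DFO) deals with objectives that can be evaluated, usually at high cost, but not differentiated; see the book [5] and the survey [8]. A finite difference method buys $n$ new function values for every model it builds. The interpolation methods that originate with Powell [11] keep old values instead, including those at rejected trial points. They ask for additional values only when a Lagrange polynomial exceeds a threshold $\Lambda$ in the trust region.

We consider the problem $\min_{x\in\mathbb R^n}\phi(x)$ with exact function values. We write $N_\epsilon$ for the number of evaluations made before an iterate satisfies $\|\nabla\phi(x_k)\|\le\epsilon$.

**Assumption 1.1 (Initial gap).** $\phi(x_0)-\inf\phi\le D$.

**Assumption 1.2 (Smoothness).** $\nabla\phi$ is $L$-Lipschitz continuous on $\mathbb R^n$.

Bounds on $N_\epsilon$ for model-based methods with a criticality step were given in [7]. Chaudhry and Scheinberg [3] analyzed a geometry-correcting method that changes one point per iteration. Their bound is $O(n^3\epsilon^{-2})$ for fixed $\Lambda$. For $\Lambda=1+O(1/n)$ it is $O(n^2\epsilon^{-2})$, as for finite differences on the scale of the trust region. Chaudhry, Scheinberg and Sun [4] observed that a stricter acceptance test turns $n^2$ into $n^{3/2}$. In random subspaces the bound drops to $O(n\epsilon^{-2})$ [3, 2].

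All of these are upper bounds. Theorem 4.6 of [3] exhibits a $\Lambda$-poised set whose gradient error is of order $nL\Delta$, but the method might never build such a set. To use $n^3\epsilon^{-2}$ evaluations it must replace $\Omega(n)$ points per accepted step, and arrive at another bad set time after time. This leads to our question.

*Can the method be led to rebuild bad interpolation sets indefinitely, so that recycling points is worse than discarding them?*

The answer is yes. We determine the order of the worst-case value of $N_\epsilon$, in units of $LD/\epsilon^2$. Below, $\eta_2$ is the constant in the acceptance test $\|g_k\|\ge\eta_2\Delta_k$, and the model Hessians are bounded by a large enough multiple of $\eta_2$.

| | $\eta_2\asymp L$ | best choice of $\eta_2$ |
|---|---|---|
| $\Lambda=1+O(1/n)$ | $\Theta(n^2)$ | $\Theta(n^{3/2})$ |
| any fixed $\Lambda>1$ | $\Theta(n^3)$ | $\Theta(n^2)$ |

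The upper bounds follow from [3]. The lower bounds are our contribution. They also show that the advantage of random subspaces over the full-space method is real.

To our knowledge, these are the first lower bounds superlinear in $n$ for a geometry-correcting method. Slow examples in the tradition of [1] concern the power of $\epsilon$. Bounds that apply to all deterministic algorithms, as in [10], cannot exceed order $n\epsilon^{-2}$, which finite differences with a small radius achieve. The optimality of $n^2$ for direct search in [6] concerns the constant that positive spanning sets contribute to the standard upper bound. Closest in spirit are the examples of Scheinberg and Toint [12], in which methods without geometry control fail to converge.

Section 2 states the method and its upper bound. Section 3 treats linear models with arbitrary $\Lambda$. Section 4 contains the main construction, a periodic run that rebuilds a bad set after every step. Section 5 derives the table and identifies the part of the method responsible for the extra factor $n$.

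## 2 Geometry-correcting method and its upper bound.

A set $\mathcal Y=\{y_1,\dots,y_n\}$ of displacements from the current iterate is *poised* if it is a basis of $\mathbb R^n$. Its Lagrange polynomials are $\ell_j(s)=w_j^Ts$, where $w_1,\dots,w_n$ is the dual basis. It is *$\Lambda$-poised* in $B(0,\Delta)$ if $\|y_j\|\le\Delta$ and $\Delta\|w_j\|\le\Lambda$ for all $j$.

The following is Algorithm 2 of [3], with linear interpolation and exact subproblem solutions.

> **Algorithm 1: Geometry-correcting method.**
>
> **Inputs:** $x_0$, $\Delta_0$, a poised set $\mathcal Y_0$, and $\gamma,\eta_1\in(0,1)$, $\eta_2>0$, $\Lambda>1$, $\kappa_{bhm}\ge0$.
>
> For $k=0,1,\dots$ (quantities not mentioned stay unchanged):
>
> 1. Find $g_k$ with $g_k^Ty=\phi(x_k+y)-\phi(x_k)$ for all $y\in\mathcal Y_k$. Take a symmetric $H_k$ with $\|H_k\|\le\kappa_{bhm}$.
> 2. Let $s_k$ minimize $q_k(s)=g_k^Ts+\frac12s^TH_ks$ over $\|s\|\le\Delta_k$. Put $\rho_k=(\phi(x_k+s_k)-\phi(x_k))/q_k(s_k)$.
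> 3. If $\rho_k\ge\eta_1$ and $\|g_k\|\ge\eta_2\Delta_k$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\Delta_k/\gamma$. Replace a longest point of $\mathcal Y_k$ by $0$, then subtract $s_k$ from every point.
> 4. Otherwise carry out the first action that applies.
>    - *Far point.* If a longest point has norm above $\Delta_k$, replace it by $s_k$.
>    - *Lagrange step.* If a longest dual vector $w_j$ has $\Delta_k\|w_j\|>\Lambda$, replace $y_j$ by $\pm\Delta_kw_j/\|w_j\|$.
>    - *Reduction.* Set $\Delta_{k+1}=\gamma\Delta_k$.

Ties are left unspecified in [3], and the upper bound holds however they are resolved. We remove the oldest of several longest points, and take the minus sign in a Lagrange step.

Inserting $s_k$ may make the set linearly dependent. Following [3], this is repaired by an arbitrarily small perturbation: $s_k$ is replaced by any point of the same norm, within distance $\tau$ of it, that makes the set poised. Only Section 3 needs this convention.

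Define
$$
\kappa_\Lambda=\sqrt{n^2(\Lambda^2-1)+2n},\qquad 
\kappa=\max\{\eta_2,\kappa_{bhm}\}+L\kappa_\Lambda,\qquad 
U=\frac{n\kappa^2\max\{\eta_2,\kappa_{bhm}\}}{\eta_2^2}.
$$

**Theorem 2.1 ([3, Theorems 3.7 and 4.3]).** *Under Assumptions 1.1 and 1.2, if $\Delta_0\ge\epsilon/\kappa$, then*
$$
N_\epsilon\le C\,U\frac{D}{\epsilon^2}+Cn\Big(1+\log\frac{\kappa\Delta_0}{\epsilon}\Big),
$$
*where $C$ depends only on $\gamma$ and $\eta_1$.*

An *instance* consists of a function $\phi$ satisfying both assumptions, a point $x_0$, a radius $\Delta_0\ge\epsilon/\kappa$, and a set $\mathcal Y_0$ that is $\Lambda$-poised in $B(0,\Delta_0)$.

Replace $\phi(x)$ by $R^2\phi(x/R)$ and multiply all lengths by $R$. This preserves $L$, $D/\epsilon^2$ and every decision of the algorithm, while it multiplies $\epsilon$ by $R$. It therefore suffices to construct instances with $\Delta_0=1$ and one convenient value of $\epsilon$.

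## 3 Lower bound for linear models.

In this section $n\ge2$ and $H_k=0$, so that $s_k=-\Delta_kg_k/\|g_k\|$. The objective uses the familiar aliasing of a sine function. The work lies in showing that the method keeps sampling at its zeros.

Fix an integer $J\ge1$ and let $\theta=\max\{\gamma,\eta_1\}$. Choose $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=0$ whose derivative

- is strictly increasing and $L$-Lipschitz,
- takes values in $(-\eta_2,-\theta\eta_2)$ on $[0,J\gamma+1]$,
- has slope $L$ to the right of this interval.

Writing $x^{(i)}$ for the coordinates of $x$, put
$$
\phi(x)=\chi(x^{(1)})+\frac{L}{\pi^2}\sum_{i=2}^n\sin(\pi x^{(i)}),\qquad 
\epsilon=\frac{\gamma(\eta_2+L\sqrt n)}{10}.
$$
Then Assumption 1.2 holds, $\epsilon\le\kappa$, and
$$
\|\nabla\phi(te_1)\|\ge\max\Big\{\gamma\eta_2,\frac{L\sqrt{n-1}}{\pi}\Big\}>\epsilon\qquad(0\le t\le J\gamma).\tag{3.1}
$$
We start from $x_0=0$, $\Delta_0=1$ and $\mathcal Y_0=\{e_1,\dots,e_n\}$, with $e_1$ the oldest point.

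A set of $n$ points has a *gap at $i$*, where $i\ge2$, if it consists of $-\gamma e_1$, $e_1$ and, for each $l\notin\{1,i\}$, one of the four points $\pm e_l$, $\pm e_l-\gamma e_1$. Such a set spans $e_i^\perp$.

**Lemma 3.1 (The next point fills the gap).** *Consider a sequence of centers converging to $te_1$, with $\gamma\le t\le J\gamma$, and of poised sets converging to a set with a gap at $i$.*

1. *The interpolating gradients satisfy $\|g\|\to\infty$, and every limit point of $g/\|g\|$ is $\pm e_i$.*
2. *Suppose the limit set contains no point $\pm e_l-\gamma e_1$. Then the dual vector of the point tending to $-\gamma e_1$ is eventually the unique longest one. Its norm tends to infinity, and every limit point of its direction is $\pm e_i$.*

*Proof.* If $g$ were bounded along a subsequence, a limit would give an affine function agreeing with $\chi$ at $t-\gamma$, $t$ and $t+1$. This contradicts strict convexity. Dividing the interpolation equations by $\|g\|$ shows that every limit point of $g/\|g\|$ is orthogonal to the limit set. This proves part 1.

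Let $Y$ and $W$ have the points and the dual vectors as columns, so that $W^TY=YW^T=I$. The limit of $Y$ is singular, hence $M=\max_j\|w_j\|\to\infty$. Take any convergent subsequence of $W/M$. Denote the limiting columns by $\bar w_-$, $\bar w_+$ and $\bar w_l$, corresponding to $-\gamma e_1$, $e_1$ and $\pm e_l$.

By $W^TY=I$, each of these is a multiple of $e_i$. By $YW^T=I$,
$$
e_1(\bar w_+-\gamma\bar w_-)^T+\sum_{l\ne1,i}\pm e_l\bar w_l^T=0 .
$$
Thus $\bar w_l=0$ and $\bar w_+=\gamma\bar w_-$. The largest of the norms is one, so $\bar w_-=\pm e_i$. ∎

**Lemma 3.2 (The iterates follow the first axis).** *There is $\tau_0>0$ such that every run with $\tau\le\tau_0$ has $\|\nabla\phi(x_k)\|>\epsilon$ for all $k\le J(n+2)$.*

*Proof.* Otherwise there is a sequence of runs with $\tau\to0$ that violate the conclusion. We follow them through finitely many iterations, passing to a subsequence whenever an index or a sign has to be fixed. The symbol $\approx$ denotes convergence along this sequence.

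We show by induction that after $j(n+2)$ iterations, for $0\le j\le J$:

- the radius is $1$ and $x\approx j\gamma e_1$;
- $\mathcal Y$ consists of unit vectors converging to $e_1,\pm e_2,\dots,\pm e_n$, of which the first is the oldest.

This holds for $j=0$. Assume it for some $j<J$, and put
$$
a=\chi(j\gamma)-\chi(j\gamma+1),\qquad a'=\frac{\chi(j\gamma)-\chi(j\gamma+\gamma)}{\gamma}.
$$
Both numbers lie in $(\theta\eta_2,\eta_2)$.

*Reduction.* We have $g\approx-ae_1$, so $\|g\|<\eta_2$ and the iteration is unsuccessful. No point is far, and $\max_l\|w_l\|\approx1<\Lambda$. The radius becomes $\gamma$.

*Success.* The gradient $g$ is unchanged and $\|g\|>\gamma\eta_2$. Moreover $s\approx\gamma e_1$ and $\rho\approx a'/a>\eta_1$. The step is accepted and the radius returns to $1$. The oldest point is removed, so
$$
\mathcal Y\approx\{-\gamma e_1\}\cup\{\pm e_l-\gamma e_1:\ l\ge2\}.
$$
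This set is poised and has $n-1$ far points.

*Far points.* Now $g\approx-a'e_1$, so the next iteration is unsuccessful. Its trial step $s\approx e_1$ replaces a far point, and the limit set acquires a gap at some $i$.

Whenever there is a gap at $i$, Lemma 3.1 gives $s\approx\pm e_i$. It also gives $\rho\approx0$, since the predicted decrease tends to infinity while the actual decrease is bounded. If a far point remains, $s$ replaces it and the gap moves to that point's index. After $n-1$ replacements in all, no far point is left.

*Lagrange step.* The next iteration is unsuccessful for the same reason. By Lemma 3.1, the point near $-\gamma e_1$ is replaced by a unit vector converging to $\pm e_i$, where $i$ is the current gap. The point near $e_1$ is now the oldest. This completes $n+2$ iterations and the induction.

Every iterate considered converges to a point covered by (3.1), which is a contradiction. ∎

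**Theorem 3.3.** *Let $H_k=0$. For all $n\ge2$, all parameters of Algorithm 1, all $L,\epsilon>0$ and all $D\ge200\epsilon^2/(\gamma^2L)$, there is an instance on which every run with sufficiently small $\tau$ has*
$$
N_\epsilon\ \ge\ \frac{\gamma}{400}\cdot\frac{n(\eta_2+L\sqrt n)^2}{\eta_2}\cdot\frac{D}{\epsilon^2}\ \ge\ \frac{\gamma}{100}\,n^{3/2}\,\frac{LD}{\epsilon^2}.
$$

*Proof.* The function above satisfies
$$
\phi(0)-\inf\phi\le\gamma\eta_2J+\eta_2+\frac{\eta_2^2}{2L}+\frac{nL}{\pi^2}.
$$
The last three terms sum to at most $(\eta_2+L\sqrt n)^2/L\le D/2$. In particular $D\ge2\eta_2$.

Take $J=\lfloor D/(2\gamma\eta_2)\rfloor\ge D/(4\gamma\eta_2)$. Then Assumption 1.1 holds, and Lemma 3.2 gives $N_\epsilon\ge nJ$. Substituting the value of $\epsilon$ proves the first inequality. The second follows from $(\eta_2+L\sqrt n)^2\ge4\eta_2L\sqrt n$. ∎

A small $\eta_2$ thus lets the method follow a weak slope while it overlooks a gradient of size $L\sqrt n\,\Delta$. A large $\eta_2$ forces short steps. The choice $\eta_2\asymp L\sqrt n$ from [4] is the best compromise.

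## 4 Lower bound for a fixed poisedness threshold.

The sets certified in Section 3 are almost orthonormal, so $\Lambda$ played no role there. A model Hessian changes this. Successive trial steps can then be almost conjugate with respect to $H_k+\lambda I$, where $\lambda$ is the trust-region multiplier. Conjugate directions can be very flat and still be $\Lambda$-poised.

We use the following characterization [9]. A vector $s$ with $\|s\|\le\Delta$ minimizes $g^Ts+\frac12s^THs$ on $B(0,\Delta)$ if and only if, for some $\mu\ge0$,
$$
(H+\mu I)s=-g,\qquad H+\mu I\succeq0,\qquad \mu(\Delta-\|s\|)=0.
$$
The minimizer is unique when $H+\mu I\succ0$.

Set
$$
d=n-1,\quad h=\kappa_{bhm},\quad \eta=\frac{1+\gamma}{2}\eta_2,\quad 
\beta=\sqrt{\frac{\Lambda^2-1}{5}},\quad \sigma=\frac{\gamma}{4\Lambda},\quad b=\frac{\eta}{\sigma h}.
$$
Throughout this section we assume $h>0$ and
$$
\frac{2}{\sqrt d}\le b\le\min\Big\{\beta,\frac\sigma4\Big\}.\tag{4.1}
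$$
For fixed $\gamma$ and $\Lambda$, this holds when $\kappa_{bhm}/\eta_2$ is a large enough constant and $n$ is large. It implies $b\le\gamma/16$ and $d\ge1024$.

### 4.1 A flat $\Lambda$-poised set.

The example in [3, Theorem 4.6] compresses an orthonormal basis along one direction. We adapt that idea by compressing a regular simplex and moving it slightly off the center.

Write $\mathbb R^n$ as an orthogonal sum $\Pi\oplus Z$. Here $\Pi$ is a plane with orthonormal basis $e_1,e_2$, and $Z=\{z\in\mathbb R^d:\mathbf 1^Tz=0\}$. A second orthonormal basis of $\Pi$ is
$$
v=\sigma e_1+\sqrt{1-\sigma^2}\,e_2,\qquad u=-\sqrt{1-\sigma^2}\,e_1+\sigma e_2 .
$$

Let $\zeta_1,\dots,\zeta_d\in Z$ be the columns of $I-\mathbf 1\mathbf 1^T/d$. Let $F$ be the orthogonal projector onto the plane in $Z$ spanned by $(\cos\frac{2\pi t}{d})_{t=1}^d$ and $(\sin\frac{2\pi t}{d})_{t=1}^d$. Then
$$
\zeta_t^T\zeta_i=\delta_{ti}-\frac1d,\qquad\|F\zeta_t\|^2=\frac2d .
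$$

Put $\omega=1/(\beta\sqrt d)\le\frac12$ and $A=I-(1-\omega)F$. The number $\|A\zeta_t\|^2$ does not depend on $t$ and lies in $[1-3/d,1]$. Choose $c>0$ so that the vectors
$$
y_t=bv+z_t,\qquad z_t=cA\zeta_t\qquad(t=1,\dots,d)
$$
satisfy $\|y_t\|=1$. Since $b^2\ge4/d$, we have $1-b^2\le c^2<1$.

**Lemma 4.1 (Poised but flat).** *The set $\mathcal Y^\circ=\{y_1,\dots,y_d,u\}$ is $\Lambda$-poised in $B(0,1)$. Its dual basis consists of $u$ and*
$$
w_t=\frac{v}{bd}+\frac{A^{-1}\zeta_t}{c}\qquad(t=1,\dots,d).
$$
*Moreover $\|Fz_t\|\le\sqrt2/(\beta d)$, $\|z_t\|>\frac12$, and $\|z_t-z_i\|>1$ for $i\ne t$.*

*Proof.* We have $w_t^Ty_i=1/d+\zeta_t^T\zeta_i=\delta_{ti}$ and $u^Ty_t=u^Tw_t=0$. Also $\|A^{-1}\zeta_t\|^2\le1+2/(d\omega^2)=1+2\beta^2$ and $1/(bd)\le b/4$. Using $b\le\min\{\beta,1/16\}$,
$$
\|w_t\|^2\le\frac{b^2}{16}+\frac{1+2\beta^2}{1-b^2}\le1+5\beta^2=\Lambda^2 .
$$
Finally, $\|Fz_t\|=c\omega\sqrt{2/d}$, $\|z_t\|^2=1-b^2$, and
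$$
\|z_t-z_i\|^2\ge c^2\|(I-F)(\zeta_t-\zeta_i)\|^2\ge(1-b^2)(2-8/d)>1. \qquad∎
$$

### 4.2 The models and their minimizers.

Let $\lambda>0$ be small, and define
$$
H=he_1e_1^T+\lambda(\omega^{-2}-1)F,\qquad r=\frac{\lambda c^2}{d},\qquad \bar g=-\eta e_1-\lambda bv .
$$
We require
$$
\lambda\le\eta\sigma,\qquad\lambda\omega^{-2}\le h,\qquad r\le L/1000.
$$
Then $H\succeq0$ and $\|H\|=\kappa_{bhm}$. We use $H_k=H$ at every iteration. All but one of the model gradients in a cycle will be among
$$
g^\circ=\bar g+\frac rb\,v,\qquad g^{(t)}=\bar g-\lambda cA^{-1}\zeta_t\quad(t=1,\dots,d).
$$

**Lemma 4.2 (Trial steps).**

1. *With gradient $g^{(t)}$ and radius $1$, the unique trial step is $y_t$.*
2. *With gradient $g^\circ$ and radius $\gamma$, the unique trial step $s$ lies in $\Pi$ and has norm $\gamma$. It satisfies*
$$
0<b\,v^Ts\le\tfrac14\sigma\gamma,\qquad \tfrac34\sigma\gamma\le u^Ts\le\sigma\gamma,\qquad 0<\delta:=-\bar g^Ts\le\frac{3\eta^2}{h}.\tag{4.2}
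$$

*Proof.* On $Z$ we have $H+\lambda I=\lambda A^{-2}$. Since $hb\sigma=\eta$,
$$
(H+\lambda I)y_t=\eta e_1+\lambda bv+\lambda cA^{-1}\zeta_t=-g^{(t)}.
$$
As $\|y_t\|=1$ and $H+\lambda I\succ0$, part 1 follows.

For part 2, write $g^\circ=-\eta e_1-\lambda'v$, where $\lambda'=\lambda b\,(1-c^2/(b^2d))\in(0,\lambda b)$. The $e_2$ component of $(H+\mu I)s=-g^\circ$ is
$$
\mu\,e_2^Ts=\lambda'\sqrt{1-\sigma^2}>0.
$$
Hence $\mu>0$. The minimizer is therefore unique, lies on the boundary, and equals
$$
s=\alpha e_1+\sqrt{\gamma^2-\alpha^2}\,e_2,\qquad 0<\alpha=\frac{\eta+\lambda'\sigma}{h+\mu}\le2b\sigma .
$$
It follows that $0<v^Ts\le\gamma$, which gives the first claim in (4.2). Next,
$$
\sigma\gamma\ge u^Ts\ge\sigma(\gamma-\alpha)-\alpha\ge\sigma(\gamma-4b)\ge\tfrac34\sigma\gamma .
$$
Finally $\delta=\eta\alpha+\lambda b\,v^Ts\le3\eta b\sigma=3\eta^2/h$. ∎

The remaining model gradient is
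$$
g^*=g^\circ-\frac{r\,v^Ts}{b\,u^Ts}\,u .
$$
By (4.2), all of $\bar g$, $g^\circ$, $g^{(t)}$ and $g^*$ tend to $-\eta e_1$ as $\lambda\to0$. We fix $\lambda$ so small that, in addition,
$$
\|\bar g\|,\ \|g^\circ\|,\ \|g^{(t)}\|,\ \|g^*\|\in(\gamma\eta_2,\eta_2).\tag{4.3}
$$
An iteration with any of these gradients and radius $1$ is then unsuccessful, whatever the value at its trial point.

### 4.3 The objective function.

Fix an integer $J\ge1$ and a unit vector $\nu$ in the range of $F$. Let $\mathcal C$ be the set of points within distance $1$ of the segment $[0,Js]$, and let $P$ be the orthogonal projector onto $Z$. Put
$$
\epsilon=\frac{L\beta d}{100},\qquad a_t=r-\epsilon\,\nu^Tz_t,\qquad \psi(z)=\big(\max\{0,1-4\|z\|^2\}\big)^2,
$$
$$
\phi(x)=(\bar g+\epsilon\nu)^Tx+\sum_{t=1}^da_t\,\psi(Px-z_t)+\frac L4\operatorname{dist}(x,\mathcal C)^2 .
$$
Note that $\epsilon\le\kappa$. The slope along $\nu$ is of order $n\beta L$. Because the set is flat, bumps of height $O(L)$ suffice to hide it.

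**Lemma 4.3 (A hidden gradient).** *The function $\phi$ satisfies Assumption 1.2, and*
$$
\phi(0)-\inf\phi\le J\delta+D_0,\qquad D_0=(\epsilon+\eta_2+L)^2/L .
$$
*For $0\le j\le J$ and $1\le t\le d$ we have $\|\nabla\phi(js)\|>\epsilon$ and*
$$
\phi(js)=\bar g^T(js),\qquad\phi(js+u)=\bar g^T(js+u),\qquad\phi(js+y_t)=\bar g^T(js+y_t)+r.\tag{4.4}
$$

*Proof.* The function $\psi$ is continuously differentiable and vanishes outside $B(0,\frac12)$. Inside this ball its Hessian is $-16(1-4\|z\|^2)I+128zz^T$, of norm at most $32$.

By Lemma 4.1, the bumps have disjoint supports and vanish near $\Pi$. Also
$$
|a_t|\le\frac{L}{1000}+\frac{\sqrt2L}{100}<\frac L{64}.
$$
The gradient of their sum is therefore $L/2$-Lipschitz. The same holds for the distance term, because $\mathcal C$ is convex.

The points in (4.4) lie in $\mathcal C$, so the three identities follow from the choice of $a_t$. Near $js$ the function is linear with gradient $p=\bar g+\epsilon\nu$. Since $\bar g$ is nonzero and orthogonal to $\nu$, we have $\epsilon<\|p\|\le\epsilon+\eta_2$.

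For every $x$,
$$
p^Tx\ge-J\delta-\|p\|-\|p\|\operatorname{dist}(x,\mathcal C).
$$
Hence $\phi(x)\ge-J\delta-\|p\|-\|p\|^2/L-L/64\ge-J\delta-D_0$. ∎

### 4.4 The periodic run and complexity implications.

We start from $x_0=0$, $\Delta_0=1$ and $\mathcal Y_0=\mathcal Y^\circ$, ordered by age as $y_1,\dots,y_d,u$ with $y_1$ the oldest.

**Lemma 4.4 (The flat set is rebuilt after every step).** *After $j(n+2)$ iterations, for $0\le j\le J$, the iterate is $js$, the radius is $1$, and the interpolation set is $\mathcal Y^\circ$ in its original order. Up to that time every iterate is one of $0,s,\dots,js$, and every interpolation set is poised.*

*Proof.* Assume the statement for some $j<J$. We follow the next $n+2$ iterations.

*Reduction.* We have $(g^\circ-\bar g)^Ty_t=r$ and $(g^\circ-\bar g)^Tu=0$. By (4.4), the model gradient is $g^\circ$. The iteration is unsuccessful by (4.3). The set is $\Lambda$-poised, so the radius becomes $\gamma$.

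*Success.* The gradient is still $g^\circ$, with $\|g^\circ\|>\gamma\eta_2$, and the trial step is $s$. The actual decrease is $\delta$. Since $H\succeq0$, the predicted decrease is at most
$$
-(g^\circ)^Ts=\delta-\frac rb\,v^Ts<\delta .
$$
Thus $\rho>1$ and the step is accepted. The iterate becomes $(j+1)s$, the radius returns to $1$, and $y_1$ is removed.

*Far points.* The new set is $\mathcal Y^{(1)}$, where
$$
\mathcal Y^{(t)}=\{-s,\ u-s\}\cup\{y_i:i<t\}\cup\{y_i-s:i>t\}.
$$
Suppose the current set is $\mathcal Y^{(t)}$ for some $t\le d$. It has the same span as $\{s,u\}\cup\{y_i:i\ne t\}$. It is poised because $w_t^Ts=v^Ts/(bd)\ne0$.

The vector $g^{(t)}-\bar g$ is orthogonal to $\Pi$, and for $i\ne t$,
$$
(g^{(t)}-\bar g)^Ty_i=-\lambda c^2\zeta_t^T\zeta_i=r .
$$
By (4.4), the model gradient is therefore $g^{(t)}$. The trial step is $y_t$, and the iteration is unsuccessful.

By (4.2) and $\sigma\gamma<\gamma^2/2$,
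$$
\|y_i-s\|^2=1+\gamma^2-2b\,v^Ts>1+\gamma^2-2u^Ts=\|u-s\|^2>1 .
$$
If $t<d$, the oldest longest point is $y_{t+1}-s$. Replacing it by $y_t$ gives $\mathcal Y^{(t+1)}$. If $t=d$, the point $u-s$ is replaced by $y_d$.

*Lagrange step.* The set is now $\{-s,y_1,\dots,y_d\}$. It is poised because $u^Ts\ne0$, and it has no far point. Its model gradient is $g^*$, since $(g^*-\bar g)^Ts=0$ and $(g^*-\bar g)^Ty_t=r$. The iteration is unsuccessful.

Put $M=1/u^Ts\ge4\Lambda$. The dual vector of $-s$ is $-Mu$. The dual vector of $y_t$ is $w_t-M(w_t^Ts)u$, whose norm is at most $\Lambda+M/(bd)<M$. Hence $-s$ is replaced by $u$, which restores $\mathcal Y^\circ$ in its original order. ∎

**Theorem 4.5.** *Suppose that (4.1) holds. For all $L,\epsilon>0$ and all sufficiently large $D$, there are an instance and a matrix $H\succeq0$ of rank three, with $\|H\|=\kappa_{bhm}$, for which Algorithm 1 with $H_k=H$ has*
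$$
N_\epsilon\ \ge\ 10^{-6}\,n^3(\Lambda^2-1)\,\frac{L^2\kappa_{bhm}}{\eta_2^2}\cdot\frac{D}{\epsilon^2}.
$$

*Proof.* Let $D\ge2D_0$, and note that $\delta\le\eta_2\le D_0$. Take $J=\lfloor D/(2\delta)\rfloor\ge D/(4\delta)$. By Lemmas 4.3 and 4.4, Assumption 1.1 holds and
$$
N_\epsilon\ge nJ\ge\frac{nhD}{12\eta_2^2}.
$$
It remains to use $\epsilon^2=L^2(n-1)^2(\Lambda^2-1)/(5\cdot10^4)$ and $n>1024$. ∎

In both theorems we counted only $n$ evaluations per cycle, and at least that many points enter the interpolation set. Skipping evaluations at discarded trial points would not affect the bounds.

**Remark 4.6 (Exact Hessians do not help).** Add to $\phi$ the nonnegative function
$$
\sum_{j=0}^J\tfrac12(x-js)^TH(x-js)\,\psi\big((x-js)/\gamma\big).
$$
The supports of its terms are balls of radius $\gamma/2$ with disjoint interiors. The points $js+u$ and $js+y_t$ are at distance greater than $\frac12$ from the line $\mathbb Rs$. Thus (4.4) and the gradients at the iterates are unchanged, and the Lipschitz constant grows by at most an absolute multiple of $\kappa_{bhm}$. Now $H=\nabla^2\phi(x_k)$ at every iterate in Lemma 4.4. When $\kappa_{bhm}=O(L)$, the lower bound therefore persists, up to a constant, even if the model uses the true Hessian.

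## 5 Exact complexity and the role of the poisedness test.

Let $\mathcal W$ be the worst-case coefficient of $D/\epsilon^2$ in $N_\epsilon$. Precisely, for fixed $\epsilon$ and $\Delta_0$, take the supremum of $\epsilon^2N_\epsilon/D$ over instances and runs, and pass to the upper limit as $D\to\infty$. Then take the supremum over $\Delta_0\ge\epsilon/\kappa$.

**Corollary 5.1.** *Fix $\gamma$ and $\eta_1$. Then $\mathcal W=\Theta(U)$ in each of the following cases.*

1. *$\Lambda=1+O(1/n)$ and $\kappa_{bhm}=O(\eta_2)$.*
2. *$\Lambda>1$ is fixed, $\kappa_{bhm}/\eta_2$ is a sufficiently large constant, and $n$ is large.*
3. *Condition (4.1) holds and $\kappa_{bhm}\le L\kappa_\Lambda$.*

*The implied constants do not depend on $n$, $L$ or $\eta_2$. In case 3 they depend only on $\gamma$ and $\eta_1$.*

*Proof.* Theorem 2.1 gives $\mathcal W=O(U)$.

In case 1, $U\asymp n(\eta_2+L\sqrt n)^2/\eta_2$, and Theorem 3.3 applies.

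In case 2, $U\asymp n\eta_2+n^3L^2/\eta_2$. Theorem 3.3 gives the first term and Theorem 4.5 the second.

In case 3, condition (4.1) implies $\kappa_{bhm}\ge\eta_2$ and $\Lambda^2-1\ge20/n$. Hence $\kappa^2\le5L^2n^2(\Lambda^2-1)$, and Theorem 4.5 applies. ∎

Cases 1 and 2 give the table in Section 1. The best choices are $\eta_2\asymp L\sqrt n$ and $\eta_2\asymp Ln$, respectively. In case 3, the bound of [3] is sharp in $n$, $\Lambda$, $L$, $\eta_2$ and $\kappa_{bhm}$ simultaneously.

Consider case 2 with $\eta_2\asymp L$. With the same parameters, rebuilding the model at every iteration from finite differences of radius $\Delta_k$ costs $O(n^2\epsilon^{-2})$ evaluations [3, Section 2.2]. Working in random subspaces of fixed dimension costs $O(n\epsilon^{-2})$ in expectation [3, Section 6]. In the worst case, Algorithm 1 is slower than these by factors of order at least $n$ and $n^2$.

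The first factor is due entirely to the test on Lagrange polynomials. One can instead test the smallest singular value of the matrix $Y_k$ of interpolation points. This is another standard measure of poisedness, equivalent to the first up to factors depending on $n$ [5].

**Proposition 5.2.** *Modify Algorithm 1 so that the condition for a Lagrange step is $\sigma_{\min}(Y_k)<\Delta_k/\Lambda$. Then for every fixed $\Lambda>1$ and $\kappa_{bhm}=O(\eta_2)$,*
$$
\mathcal W=\Theta\big(n(\eta_2+L\sqrt n)^2/\eta_2\big).
$$

*Proof.* At a reduction each Taylor remainder is at most $L\Delta_k^2/2$ in absolute value, so
$$
\|g_k-\nabla\phi(x_k)\|\le\tfrac12\sqrt n\,\Lambda L\Delta_k .
$$

The argument of [3, Theorem 3.6] still allows at most $n$ consecutive Lagrange steps. Each creates a point of norm $\Delta_k$ orthogonal to all the others, and later steps preserve this property. Such a point has a dual vector of norm $1/\Delta_k$. It could be selected again only if the set were $1$-poised, in which case $Y_k/\Delta_k$ is orthogonal and no Lagrange step is taken. The proof of [3, Theorem 3.7] thus gives Theorem 2.1 with $\sqrt n\,\Lambda$ in place of $\kappa_\Lambda$.

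In Lemma 3.2, every set to which the test is applied tends either to an orthonormal basis or to a singular set. Both tests make the same decisions there, so Theorem 3.3 remains valid. ∎

## 6 Conclusions.

The geometry-correcting method can rebuild an interpolation set with the worst possible order of error after every accepted step. A fixed threshold $\Lambda$ therefore costs a factor $n$ in the algorithm itself, and the $n^3$, $n^2$ and $n^{3/2}$ bounds are all attained.

These are worst-case statements. The examples choose the initial radius and set, and use the tie-breaking rule of Section 2. They do not cover the different replacement rules of [4] or of Powell's software. The cubic bound also uses a nonzero model Hessian. For $H_k=0$ with exact steps, fixed $\Lambda$ and $\eta_2\asymp L$, the order lies between $n^2\epsilon^{-2}$ and $n^3\epsilon^{-2}$, and we have not determined it.

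## References

[1] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[2] C. Cartis and L. Roberts, *A note on the complexity of random subspace model-based methods for derivative-free optimization*, arXiv:2608.17307, 2026.

[3] A. Chaudhry and K. Scheinberg, *On complexity of model-based derivative-free methods*, arXiv:2510.14935, 2025.

[4] A. Chaudhry, K. Scheinberg, and S. Sun, *Powell-style model-based derivative-free optimization with complexity guarantees*, arXiv:2609.09441, 2026.

[5] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[6] M. Dodangeh, L. N. Vicente, and Z. Zhang, *On the optimal order of worst case complexity of direct search*, Optim. Lett., 10 (2016), pp. 699–708.

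[7] R. Garmanjani, D. Júdice, and L. N. Vicente, *Trust-region methods without using derivatives: worst case complexity and the nonsmooth case*, SIAM J. Optim., 26 (2016), pp. 1987–2011.

[8] J. Larson, M. Menickelly, and S. M. Wild, *Derivative-free optimization methods*, Acta Numer., 28 (2019), pp. 287–404.

[9] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[10] Y. Peng, Z. Tang, and W. Jia, *Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace*, arXiv:2610.27550, 2026.

[11] M. J. D. Powell, *UOBYQA: unconstrained optimization by quadratic approximation*, Math. Program., 92 (2002), pp. 555–582.

[12] K. Scheinberg and Ph. L. Toint, *Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization*, SIAM J. Optim., 20 (2010), pp. 3512–3532.
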